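# Optimal Uniform Bounds for Extracting Rare Dependence by Sample Reweighting

Claude

*Autonomous unpublished manuscript*

## Abstract

Dependence that is confined to a small part of a population can be exposed by reweighting the sample before computing the Hilbert-Schmidt Independence Criterion (HSIC). Li et al. (2025) justify learning the weights through a uniform bound over Lipschitz weight functions, of order $n^{-1/3}$ up to a logarithm. We determine the optimal bound. For fixed parameters the rate is $n^{-1/2}$ in dimension one, $\sqrt{\log n/n}$ in dimension two, and $n^{-1/d}$ in dimension $d\ge3$. Under independence the bound improves to the square of these rates. A lower bound for all estimators matches the upper bound simultaneously in the sample size, the Lipschitz constant, the largest weight, the confidence level and the strength of the dependence. It also shows that the earlier rate cannot hold uniformly over distributions when $d\ge4$. We further treat arbitrary weight classes, prove that the learned weights are minimax optimal, give a power guarantee, and establish uniform convergence of the conditional statistic.

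## 1. Introduction

Kernel independence tests average evidence over the whole sample, so they can miss dependence that affects few observations. Li et al. (2025) call this *rare dependence*. Their remedy is to learn a weight function $\beta$ that maximizes a reweighted HSIC, and then to test on held-out data.

**Example 1.1.** *Let $p\le1/2$. With probability $1-p$, the pair $(X,Y)$ is drawn from a product law with $X\in[0,1/2]$. With probability $p$, it is drawn from a fixed law with positive HSIC and $X\in[3/4,1]$. A weight of height $R=1/p$ and Lipschitz constant $L=4/p$ isolates the second component.*

Learning such a weight requires the empirical criterion to be accurate for all candidate weights at once. Theorem 3.7 of Li et al. bounds the uniform error over Lipschitz weights on a bounded subset of $\mathbb R^d$ by roughly $n^{-1/3}$. Its explicit form, their Theorem D.8, carries a factor of order $R^6$. In Example 1.1 that bound is small only when $n\gg p^{-18}$. The bound proved here is of order $(np)^{-1/2}$, so it is small as soon as many observations fall in the rare region.

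Our contributions are the following.

- For any class of weights, we bound the uniform error by the scalar Rademacher complexity of the class. No smoothness of the kernels is needed.
- For Lipschitz weights, we find the minimax uniform error up to constants depending only on the dimension and the kernels.
- We show that maximizing the empirical criterion learns the weights at the optimal rate, and we derive a finite-sample power guarantee.
- We prove a uniform bound for the conditional statistic, a question left open in Appendix E.4 of Li et al.

## 2. Background

**Notations.** We observe $n$ i.i.d. draws from a law $P$, with empirical law $P_n$, and write $Pf=\int f\,dP$. The variables $X,Y$ have measurable feature maps $\psi,\phi$ into separable reproducing kernel Hilbert spaces (RKHSs). The kernels are bounded and scaled so that $\|\psi\|,\|\phi\|\le1$. Operators carry the Hilbert-Schmidt norm.

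A weight is a nonnegative function $\beta=\beta(C)$ of an observed reference variable $C$, for instance $C=X$. Classes of weights are assumed separable in the supremum norm. With independent uniform signs $\sigma_i$, put
$$P_n\sigma f=\frac1n\sum_i\sigma_if(C_i),\qquad \mathfrak R_n(\mathcal A)=\mathbb E\sup_{\beta\in\mathcal A}|P_n\sigma\beta| .$$
Constants, including those hidden in $\lesssim$, depend only on $d$ in upper bounds. In lower bounds they may also depend on the kernels.

**Definition 2.1** (Reweighted HSIC; Li et al., 2025). Let
$$\Sigma^\beta=P(\beta\,\psi\otimes\phi)-P(\beta\psi)\otimes P(\beta\phi),$$
and define $\widehat\Sigma^\beta$ in the same way from $P_n$. Write $\rho_\beta=\|\Sigma^\beta\|$ and $\hat\rho_\beta=\|\widehat\Sigma^\beta\|$, and set $\mathrm{HSIC}^\beta=\rho_\beta^2$ and $\mathrm{HSIC}_b^\beta=\hat\rho_\beta^2$.

If $P\beta=1$, then $\mathrm{HSIC}^\beta\le1$ is the HSIC of the law $\beta P$. For every $\beta$, the quantity $\mathrm{HSIC}^\beta_b$ equals the trace statistic in Eq. (4) of Li et al.

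**Definition 2.2** (Lipschitz weights). Let $C$ take values in $[0,1]^d$ with the maximum norm, and let $L\ge1$ and $2\le R\le2L$. Define
$$\mathcal A_L=\{\beta\ge0:\ \beta\text{ is $L$-Lipschitz},\ P\beta\le1\},\qquad
\mathcal B_{L,R}=\{\beta\in\mathcal A_L:\ \beta\le R,\ P\beta=1\},$$
and $\rho^*=\max_{\beta\in\mathcal B_{L,R}}\rho_\beta$.

Every $\beta\in\mathcal A_L$ is at most $1+L\le2L$, so the choice $R=2L$ imposes no cap. Upper bounds for other bounded domains follow by rescaling and Lipschitz extension.

## 3. Uniform Bounds

We first treat arbitrary weights (§3.1) and then find the optimal bound for Lipschitz weights (§3.2). We next study the learned weights (§3.3) and the conditional statistic (§3.4). The proofs are in the appendices.

### 3.1. General Reweighting Functions

**Theorem 3.1** (Arbitrary classes). *Let $\mathcal A$ be a class of weights with $\beta\le R$ and $P\beta\le1$. Let $\delta\in(0,1/2]$ and suppose that $\varepsilon_0=\mathfrak R_n(\mathcal A)+\sqrt{R\log(1/\delta)/n}\le1$. With probability at least $1-\delta$, for all $\beta\in\mathcal A$,*
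$$\|\widehat\Sigma^\beta-\Sigma^\beta\|\lesssim\varepsilon_0,\qquad|\mathrm{HSIC}_b^\beta-\mathrm{HSIC}^\beta|\lesssim\rho_\beta\,\varepsilon_0+\varepsilon_0^2 .$$
*The constants are absolute.*

Li et al. implement their method with weights in an RKHS. For a kernel bounded by one, the ball of radius $\Lambda$ has $\mathfrak R_n\le\Lambda/\sqrt n$ by Cauchy-Schwarz. Theorem 3.1 then gives the rate $n^{-1/2}$ in every dimension, and $n^{-1}$ for normalized weights $\beta(X)$ under independence.

### 3.2. Lipschitz Reweighting Functions

For $N\ge1$, define
$$r_1(N)=N^{-1/2},\qquad r_2(N)=\sqrt{\log(eN)/N},\qquad r_d(N)=N^{-1/d}\quad(d\ge3).$$
From now on we assume $n\ge L^d$ and $\delta\in(0,1/2]$, and we write
$$\varepsilon=r_d\!\left(\frac n{L^d}\right)+\sqrt{\frac{R\log(1/\delta)}n}. \tag{1}$$

**Proposition 3.2.** *For every law $P$, $\mathfrak R_n(\mathcal A_L)\lesssim r_d(n/L^d)$.*

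For $d=1$, rescaling the classical bound for Lipschitz functions gives $L/\sqrt n$. Nonnegativity and the constraint on the mean reduce this to $\sqrt{L/n}$. This is what produces the rate $(np)^{-1/2}$ in Example 1.1.

**Theorem 3.3** (Uniform bound). *Suppose $\varepsilon\le1$. For every law $P$, with probability at least $1-\delta$,*
$$|\mathrm{HSIC}_b^\beta-\mathrm{HSIC}^\beta|\lesssim\varepsilon\sqrt{\mathrm{HSIC}^\beta}+\varepsilon^2\qquad\text{for all }\beta\in\mathcal B_{L,R}. \tag{2}$$
*In particular, the uniform error is $\lesssim\varepsilon$. If $X$ and $Y$ are independent and $C$ is $X$ or $Y$, it is $\lesssim\varepsilon^2$.*

The converse needs only a mild condition, which Gaussian and Laplace kernels satisfy.

**Assumption 3.4.** $C=X\in[0,1]^d$, the map $\psi$ is continuous and nonconstant, and $\phi$ is nonconstant.

Let $\mathcal P_\tau$ be the set of laws with $\rho^*\le\tau$. Thus $\mathcal P_1$ contains all laws.

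**Theorem 3.5** (Matching lower bound). *Under Assumption 3.4 there is $c>0$ with the following property. Let $\delta\le1/32$ and $\varepsilon\le\tau\le1$. For every estimator $\widehat H$ of the map $\beta\mapsto\mathrm{HSIC}^\beta$, some $P\in\mathcal P_\tau$ satisfies*
$$P^n\Big(\sup_{\beta\in\mathcal B_{L,R}}|\widehat H(\beta)-\mathrm{HSIC}^\beta|\ge c\,\tau\varepsilon\Big)>\delta .$$

On $\mathcal P_\tau$ the right side of (2) is at most $2\tau\varepsilon$. Hence **the minimax uniform error is of order $\tau\varepsilon$, jointly in $n,L,R,\delta$ and $\tau$**, and $\mathrm{HSIC}^\beta_b$ attains it. At a fixed confidence level the orders are as follows.

| Dimension | All laws ($\tau=1$) | Near independence ($\tau=\varepsilon$) |
|---|---|---|
| $d=1$ | $\sqrt{L/n}$ | $L/n$ |
| $d=2$ | $L\sqrt{\log(en/L^2)/n}$ | $L^2\log(en/L^2)/n$ |
| $d\ge3$ | $Ln^{-1/d}$ | $L^2n^{-2/d}$ |

The exponent $1/3$ of Li et al. is therefore improved for $d\le2$ and is correct for $d=3$. For $d\ge4$ it cannot hold with constants independent of $P$. The discrepancy arises because their covering estimate, Lemma D.7, concerns functions on an interval.

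### 3.3. Generalizability of the Learned Weights

A learner can normalize weights only on the sample. Let $\widehat{\mathcal B}$ be the set of $L$-Lipschitz functions $\beta:[0,1]^d\to[0,R]$ with $P_n\beta=1$. Let $\hat\beta$ maximize $\mathrm{HSIC}_b^\beta$ over this compact set. The induced population weight is $\tilde\beta=\hat\beta/P\hat\beta$.

**Theorem 3.6** (Optimal learning).

*(i) There are $c,K>0$ such that, if $\varepsilon\le c$, then with probability at least $1-\delta$ we have $\tilde\beta\in\mathcal B_{2L,2R}$ and*
$$\rho^*-\rho_{\tilde\beta}\le K\varepsilon,\qquad(\rho^*)^2-\mathrm{HSIC}^{\tilde\beta}\le2K\rho^*\varepsilon .$$

*(ii) Under Assumption 3.4 there are $c,L_0>0$ such that, whenever $L\ge L_0$ and $n\ge L^d$, some marginal $P_X$ has the following property. For every rule that knows $P_X$ and returns a $2L$-Lipschitz weight $\check\beta$ of mean one, some law with this marginal satisfies*
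$$P^n\big(\rho^*-\rho_{\check\beta}\ge c\,r_d(n/L^d)\big)>1/32 .$$

Since $R\le2L$, we have $\varepsilon\asymp r_d(n/L^d)$ for fixed $\delta$. The two parts therefore match for the loss $\rho^*-\rho_\beta$.

### 3.4. Conditional Independence Version

Now we observe $(X,Y,Z)$, and $C\in[0,1]^d$ may be $(X,Z)$. Let $\xi$ and $\zeta$ be feature maps of $(X,Z)$ and $Z$, of norm at most one. Let $\mathcal F_Z$ be the RKHS of $\zeta$.

For a law $Q$ with covariance operators $\Sigma_{\xi\zeta},\Sigma_{\phi\zeta},\Sigma_{\zeta\zeta}$, the ridge coefficients are $A=\Sigma_{\xi\zeta}(\Sigma_{\zeta\zeta}+\lambda)^{-1}$ and $B=\Sigma_{\phi\zeta}(\Sigma_{\zeta\zeta}+\lambda)^{-1}$. Put
$$\Omega_\lambda(Q)=\mathrm{Cov}_Q(\xi-A\zeta,\ \phi-B\zeta),\qquad
\Omega_0(Q)=\mathrm{Cov}_Q\big(\xi-\mathbb E_Q[\xi|Z],\ \phi-\mathbb E_Q[\phi|Z]\big).$$
The conditional measure of Li et al. is $J_\beta=\|\Omega_0(\beta P)\|^2$. With empirically normalized weights and ridge parameter $n\lambda$, their statistic (14) is $\hat J_{\beta,\lambda}=\|\Omega_\lambda(\beta P_n/P_n\beta)\|^2$.

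**Theorem 3.7** (Conditional uniform bound). *Suppose $\mathcal F_Z+\mathbb R$ is dense in $L^2(P_Z)$. There is a function $\omega$, depending on $P,L,R$ and the kernels, with $\omega(\lambda)\to0$ as $\lambda\downarrow0$, such that the following holds. If $\varepsilon\le c$, then with probability at least $1-\delta$,*
$$\sup_{\beta\in\mathcal B_{L,R}}\big|\hat J_{\beta,\lambda}^{1/2}-J_\beta^{1/2}\big|\le\frac{K\varepsilon}\lambda+\omega(\lambda)\qquad\text{for all }\lambda\in(0,1].$$

The statistic is thus uniformly consistent when $\lambda_n\to0$ and $r_d(n)/\lambda_n\to0$. This covers the subclass with $\mathbb E[\beta|Z]=1$ used by Li et al.

## 4. Application in Independence Testing

Take $C=X$ and consider the following version of Algorithm 1 of Li et al.

1. Learn $\hat\beta$ from $n$ observations as in §3.3.
2. On $n$ fresh observations, rescale the weights to have mean one and compute the reweighted HSIC $T$. If all the weights vanish, do not reject.
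3. Compute $T_1,\dots,T_B$ from $B\ge2/\alpha$ independent uniform permutations of the fresh $Y$ values.
4. Reject if $(1+\#\{k:T_k\ge T\})/(B+1)\le\alpha$.

**Corollary 4.1** (Power). *The test has level $\alpha$. There are $c,K>0$ such that it rejects with probability at least $1-3\delta$ whenever*
$$\varepsilon\le c\qquad\text{and}\qquad(\rho^*)^2\ge K\Big(\varepsilon^2+\frac R{n\alpha\delta}\Big).$$

In Example 1.1, with fixed error probabilities, a sample of order $1/p$ suffices. This order is necessary for any test, because the law is within total variation distance $p$ of a product law.

## 5. Discussion

Uniform bounds for HSIC are known when the optimization runs over predictors (Greenfeld & Shalit, 2020), transformations of the data (Ni & Huo, 2024), or kernel parameters (Xu et al., 2024). In those problems the observations keep equal weights. For a single unweighted HSIC, Kalinke & Szabó (2024) and Cribeiro-Ramallo et al. (2026) prove the minimax rate $n^{-1/2}$. Theorem 3.5 identifies the additional cost of estimating all reweightings at once. We know of no uniform bound for the reweighted criterion other than that of Li et al., and of no earlier lower bound for this uniform problem.

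The three regimes of $r_d$ are classical in empirical optimal transport (Dudley, 1969; Ajtai et al., 1984). What is added here is that they govern this nonlinear criterion for every estimator, with the exact dependence on the remaining parameters.

The results concern the exact maximizer of the criterion under constraints. They do not address its computation, or the variance-normalized objective used in the experiments of Li et al. We do not claim that Theorem 3.7 or the general threshold in Corollary 4.1 is optimal.

## 6. Conclusion

Over Lipschitz weights, the reweighted HSIC can be estimated with uniform error of order $\tau\varepsilon$ and no better. The plug-in statistic attains this error, and its maximizer learns the weights at the optimal rate. The optimal rate for the conditional statistic remains open.

## References

- Ajtai, M., Komlós, J., and Tusnády, G. On optimal matchings. *Combinatorica*, 1984.
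- Bednorz, W. and Latała, R. On the boundedness of Bernoulli processes. *Ann. Math.*, 2014.
- Bobkov, S. and Ledoux, M. A simple Fourier analytic proof of the AKT optimal matching theorem. *Ann. Appl. Probab.*, 2021.
- Bousquet, O. A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math.*, 2002.
- Cribeiro-Ramallo, J., Kalinke, F., and Szabó, Z. Minimax lower bounds of kernel discrepancy estimation: MMD, HSIC, KSD. arXiv:2607.24235, 2026.
- Devroye, L., Györfi, L., and Lugosi, G. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.
- Dudley, R. M. The speed of mean Glivenko-Cantelli convergence. *Ann. Math. Statist.*, 1969.
- Greenfeld, D. and Shalit, U. Robust learning with the Hilbert-Schmidt independence criterion. *ICML*, 2020.
- Kalinke, F. and Szabó, Z. The minimax rate of HSIC estimation for translation-invariant kernels. arXiv:2403.07735, 2024.
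- Latała, R. and Oleszkiewicz, K. On the best constant in the Khinchin-Kahane inequality. *Studia Math.*, 1994.
- Li, Y., Xia, Y., Wang, X., Chen, Z., Peng, L., Gong, M., and Zhang, K. Extracting rare dependence patterns via adaptive sample reweighting. *ICML*, 2025.
- Liang, T., Rakhlin, A., and Sridharan, K. Learning with square loss: localization through offset Rademacher complexity. *COLT*, 2015.
- Ni, Y. and Huo, X. A uniform concentration inequality for kernel-based two-sample statistics. arXiv:2405.14051, 2024.
- Tsybakov, A. *Introduction to Nonparametric Estimation*. Springer, 2009.
- Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.
- Xu, N., Liu, F., and Sutherland, D. J. Learning representations for independence testing. arXiv:2409.06890, 2024.

**Organization of Appendices.** Appendix A collects tools. Appendices B and C prove the upper and lower bounds. Appendix D treats the conditional statistic, and Appendix E treats the test.

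## A. Preliminaries

Besides symmetrization and the scalar contraction principle, we use four published results.

**(F1)** (Bousquet, 2002.) Let $S=\sup_gP_ng$ over a countable class with $Pg=0$, $|g|\le b$ and $Pg^2\le v$. With probability at least $1-e^{-t}$,
$$S\le2\,\mathbb ES+\sqrt{2vt/n}+4bt/(3n).$$

**(F2)** (Latała & Oleszkiewicz, 1994.) If $S=\|\sum_i\sigma_ix_i\|$ for vectors in a normed space, then $\mathbb ES^2\le2(\mathbb ES)^2$. The Paley-Zygmund inequality then gives $\Pr(S\ge\mathbb ES/2)\ge1/8$.

**(F3)** (Ajtai et al., 1984.) Take two independent uniform samples of size $q\ge2$ in $[0,1]^2$. The expected 1-Wasserstein distance between their empirical laws is $\gtrsim\sqrt{\log q/q}$.

**(F4)** (Tsybakov, 2009, Theorem 2.2.) Every test between laws $Q_0$ and $Q_1$ has error probability at least $\frac14e^{-\mathrm{KL}(Q_1\|Q_0)}$ under one of them.

The next lemma reduces feature-valued sums to scalar ones. Its proof adapts the truncation proof of Grothendieck's inequality (Vershynin, 2018, §3.5). With an unspecified constant it can also be derived from Bednorz & Latała (2014), and we do not claim it as new.

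**Lemma A.1.** *If $T\subset\mathbb R^n$ is bounded and $v_1,\dots,v_n$ lie in the unit ball of a Hilbert space, then*
$$\mathbb E\sup_{t\in T}\Big\|\sum_i\sigma_it_iv_i\Big\|\le3\,\mathbb E\sup_{t\in T}\Big|\sum_i\sigma_it_i\Big|.$$

*Proof.* Let $s$ be the expectation on the right. Let $s^*<\infty$ be the supremum of the left side over all Hilbert spaces and admissible vectors.

Take a standard Gaussian vector $g$ in the span of the $v_i$. Write $\langle g,v_i\rangle=a_i+b_i$, where $a_i$ is $\langle g,v_i\rangle$ clipped to $[-1,1]$. A standard normal $\gamma$ has $\mathbb E(|\gamma|-1)_+^2=0.150\ldots$, so $\|b_i\|_{L^2}\le0.4$. For real $c_i$,
$$\Big\|\sum c_iv_i\Big\|=\sqrt{\tfrac\pi2}\;\mathbb E_g\Big|\sum c_i\langle g,v_i\rangle\Big|\le1.26\Big(\mathbb E_g\Big|\sum c_ia_i\Big|+\Big\|\sum c_ib_i\Big\|_{L^2}\Big).$$
Put $c_i=\sigma_it_i$, take the supremum over $t$, and average over $\sigma$. The first term in parentheses contributes at most $s$, by contraction. The second contributes at most $0.4s^*$, because $L^2$ is a Hilbert space. Thus $s^*\le1.26(s+0.4s^*)$, which gives $s^*\le3s$. ∎

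Let $\mathcal G$ be the class of 1-Lipschitz functions $[0,1]^d\to[-1,1]$. The following estimates are classical. The proof of (i) uses the Fourier method of Bobkov & Ledoux (2021).

**Lemma A.2.** *(i) If $d=2$, any $q$ points $z_i$ satisfy $\mathbb E\sup_{g\in\mathcal G}|\sum_i\sigma_ig(z_i)|\lesssim\sqrt{q\log(e+q)}$.*

*(ii) For every $d$ and $q\ge2$, there are $q$ distinct points with $\mathbb E\sup_{g\in\mathcal G}\sum_i\sigma_ig(z_i)\gtrsim q\,r_d(q)$.*

*Proof.* (i) Extend $g$ by reflection to a function of period 2 in each coordinate. By Parseval's identity, its Fourier coefficients satisfy $\sum_{j\in\mathbb Z^2}(1+|j|^2)|\hat g_j|^2\lesssim1$.

Convolving with a Gaussian of covariance $I/q$ changes the signed sum by $O(\sqrt q)$ and multiplies $\hat g_j$ by $e^{-\pi^2|j|^2/(2q)}$. The signed sum of any one character has second moment $q$. By Cauchy-Schwarz, the expected supremum after smoothing is at most a constant times
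$$\Big(q\sum_{j\in\mathbb Z^2}\frac{e^{-\pi^2|j|^2/q}}{1+|j|^2}\Big)^{1/2}\lesssim\sqrt{q\log(e+q)}.$$

(ii) For $d=1$, use the constant functions $\pm1$. For $d\ge3$, take grid points at mutual distance at least $q^{-1/d}$, and extend the values $g(z_i)=\sigma_iq^{-1/d}/2$. For $d=2$, Kantorovich duality, symmetrization and (F3) give the bound on average over uniform points. It therefore holds for some configuration of distinct points. ∎

## B. Details about the Upper Bounds

### B.1. Proof of Theorem 3.1

Let $f=\frac12(1,\psi,\phi,\psi\otimes\phi)$, which has norm at most one in the direct sum. Put
$$D=2\sup_{\beta\in\mathcal A}\|(P_n-P)(\beta f)\|.$$
Symmetrization and Lemma A.1, applied conditionally on the sample, give $\mathbb ED\le12\,\mathfrak R_n(\mathcal A)$.

Apply (F1) to the centered versions of $\beta\langle u,f\rangle$ with $\|u\|\le1$. We may take $b=2R$ and $v=R$, since $P\beta^2\le R\,P\beta\le R$. With probability at least $1-\delta$,
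$$D\lesssim\mathfrak R_n(\mathcal A)+\sqrt{R\log(1/\delta)/n}+R\log(1/\delta)/n. \tag{3}$$

The empirical means of $\beta$, $\beta\psi$, $\beta\phi$ and $\beta\psi\otimes\phi$ are each within $D$ of their expectations, and those expectations have norm at most one. Hence
$$\sup_{\beta\in\mathcal A}\|\widehat\Sigma^\beta-\Sigma^\beta\|\le3D+D^2. \tag{4}$$
This is $\lesssim\varepsilon_0$ when $\varepsilon_0\le1$. The second claim follows from $|\hat\rho_\beta^2-\rho_\beta^2|\le2\rho_\beta|\hat\rho_\beta-\rho_\beta|+|\hat\rho_\beta-\rho_\beta|^2$. ∎

### B.2. Proof of Proposition 3.2

Write $N=n/L^d$ and $\mathfrak R=\mathfrak R_n(\mathcal A_L)\le 2L$.

**Dimension one.** We add a negative drift to the signs, in the spirit of offset complexities (Liang et al., 2015). Fix $\lambda>0$ and let $\nu=\frac1n\sum_i(\sigma_i-\lambda)\delta_{C_i}$. For $x\in[-1,1]$, define
$$F(x)=\nu((x,1]),\qquad G(x)=\min_{x\le y\le1}F(y),\qquad U(x)=F(x)-G(x)\ge0.$$
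Extend $\beta\in\mathcal A_L$ linearly to $[-1,0]$ with $\beta(-1)=0$. The extension is nonnegative and $2L$-Lipschitz.

The function $G$ is nonpositive and nondecreasing. For $s>0$, the set $\{G<-s\}$ is therefore empty or an interval starting at $-1$, and the integral of $\beta'$ over it is nonnegative. Integrating over $s$ gives $\int\beta'G\le0$. Consequently,
$$P_n\sigma\beta-\lambda P_n\beta=\int\beta\,d\nu=\int_{-1}^1\beta'F\le\int_{-1}^1\beta'U\le2L\int_{-1}^1U. \tag{5}$$
The right side does not depend on $\beta$.

Condition on the $C_i$ and list those exceeding $x$ in increasing order. Then $nU(x)=\max_{y\ge x}n\nu((x,y])$ is at most the maximum of a random walk from zero with steps $\sigma_i-\lambda$. We have $\mathbb Ee^{2\lambda(\sigma_i-\lambda)}=\cosh(2\lambda)e^{-2\lambda^2}\le1$. By the maximal inequality for nonnegative supermartingales, the maximum exceeds $u$ with probability at most $e^{-2\lambda u}$. Hence $\mathbb EU(x)\le1/(2\lambda n)$.

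Apply (5) to $\sigma$ and to $-\sigma$, and then use symmetrization:
$$\mathfrak R\le\lambda\,\mathbb E\sup_\beta P_n\beta+\frac4{\lambda N}\le\lambda(1+2\mathfrak R)+\frac4{\lambda N}.$$
Taking $\lambda=N^{-1/2}/4$ gives $\mathfrak R\le33N^{-1/2}$.

**Dyadic decomposition for $d\ge2$.** Partition the cube into dyadic cells of side $2^{-k}$, and let $\beta_k$ equal the infimum of $\beta$ on each cell. Put $\beta_{-1}=0$, $\Delta_k=\beta_k-\beta_{k-1}$ and $a_k=2L2^{-k}$.

Approximating from below ensures $0\le\Delta_k\le\min(a_k,\beta)$. Hence $P\Delta_k^2\le\min(a_k,a_k^2)$. Cauchy-Schwarz over the level-$k$ cells $Q$ of positive probability gives
$$\mathbb E\sup_\beta|P_n\sigma\Delta_k|\le\sqrt{\min(a_k,a_k^2)}\ \mathbb E\Big(\sum_Q\frac{(P_n\sigma1_Q)^2}{P(C\in Q)}\Big)^{1/2}\le\sqrt{\frac{\min(a_k,a_k^2)\,2^{kd}}n}. \tag{6}$$

**Dimension at least three.** Choose $k_0$ with $n^{1/d}\le2^{k_0}<2n^{1/d}$. Since $0\le\beta-\beta_{k_0}\le L2^{-k_0}$,
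$$\mathfrak R\le L2^{-k_0}+\frac{2L}{\sqrt n}\sum_{k=0}^{k_0}2^{k(d/2-1)}\lesssim Ln^{-1/d}=r_d(N).$$

**Dimension two.** Choose $k_0$ with $L\le2^{k_0}<2L$. By (6), the levels up to $k_0$ contribute at most $\sum_{k\le k_0}\sqrt{2L2^k/n}\lesssim N^{-1/2}$.

On each cell $Q$ of level $k_0$, the remainder $\beta-\beta_{k_0}$ rescales to a member of $\mathcal G$. Let $n_Q$ be the number of observations in $Q$. By Lemma A.2(i) and the concavity of $x\mapsto\sqrt{x\log(e+x)}$, the remainder contributes at most a constant times
$$\frac1n\,\mathbb E\sum_Q\sqrt{n_Q\log(e+n_Q)}\le2^{k_0}\sqrt{\frac{\log(e+n4^{-k_0})}n}\lesssim r_2(N).\qquad∎$$

### B.3. Proofs of Theorems 3.3 and 3.6(i)

Take $\mathcal A=\{\beta\in\mathcal A_L:\beta\le R\}$. Proposition 3.2 and (3) give $D\lesssim\varepsilon$ with probability at least $1-\delta$. Then (4) yields (2) as before. If $X$ and $Y$ are independent and $C$ is one of them, then $\beta P$ is a product law, so $\rho_\beta=0$. This proves Theorem 3.3.

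For Theorem 3.6(i), choose $c$ so that $D\le1/4$ on this event. We use the elementary bound
$$\|\Sigma^\beta-\Sigma^{\beta'}\|\le(1+P\beta+P\beta')\,P|\beta-\beta'| \tag{7}$$
and its analogue for $P_n$.

Let $s=P\hat\beta$. Since $\hat\beta/\max(1,s)\in\mathcal A$, we have $|1-s|\le D\max(1,s)$. Thus $s\in[3/4,4/3]$ and $\tilde\beta\in\mathcal B_{2L,2R}$. Moreover, the four empirical means for $\hat\beta$ are within $2D$ of their expectations. Together with (7), this gives $\rho_{\tilde\beta}\ge\hat\rho_{\hat\beta}-O(D)$.

Next let $\beta^*$ attain $\rho^*$, and put $t=P_n\beta^*$. Define
$$\beta'=\beta^*/t\quad\text{if }t\ge1,\qquad\beta'=\beta^*+\frac{1-t}{R-t}(R-\beta^*)\quad\text{if }t<1.$$
Then $\beta'\in\widehat{\mathcal B}$ and $P_n|\beta'-\beta^*|=|1-t|\le D$. Hence $\hat\rho_{\hat\beta}\ge\hat\rho_{\beta'}\ge\rho^*-O(D)$, which proves the first inequality. The second follows from $x^2-y^2\le2x(x-y)$. ∎

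## C. Details about the Lower Bounds

Choose $a,b$ with $\psi(a)\ne\psi(b)$, and $y_\pm$ with $\phi(y_+)\ne\phi(y_-)$. In all our constructions $Y\in\{y_+,y_-\}$, and we code these values as $\pm1$. Put
$$u(x)=\frac{\psi(x)-\psi(b)}{\|\psi(a)-\psi(b)\|},\qquad \mathbf e=u(a),\qquad\kappa=\tfrac12\|\psi(a)-\psi(b)\|\,\|\phi(y_+)-\phi(y_-)\|\in(0,2].$$
For a weight of mean one, $\rho_\beta=\kappa\|\Gamma_\beta\|$, where $\Gamma_\beta=\mathrm{Cov}_{\beta P}(u(X),Y)$.

We prove Theorem 3.5 separately for each of the two terms of (1). Using the larger term then gives the theorem.

### C.1. The Confidence Term

Let $H=\max\{1,\min(R,L\|a-b\|_\infty)\}$. Since $R\le2L$, we have $H\asymp R$. Let $X=a$ with probability $1/(2H)$, and $X=b$ otherwise. Set $\mathbb E[Y|X=b]=0$ and $\mathbb E[Y|X=a]=t$, where $t$ is one of
$$t_0=\tau/4,\qquad t_1=t_0+\Delta,\qquad\text{with }\ \Delta=\tfrac14\sqrt{H\log(1/\delta)/n}\le\tau/4.$$
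If $\beta P$ gives mass $p$ to $\{X=a\}$, then $\Gamma_\beta=p(1-p)t\,\mathbf e$. Both laws therefore belong to $\mathcal P_\tau$.

The values $\beta(a)=H$ and $\beta(b)=H/(2H-1)$ extend to a member of $\mathcal B_{L,R}$ with $p=1/2$. For this weight, the two values of $\mathrm{HSIC}^\beta=\kappa^2t^2/16$ differ by at least $\kappa^2\tau\Delta/32$.

Bounding the Kullback-Leibler divergence by the $\chi^2$ divergence at $X=a$, the two sample laws satisfy
$$\mathrm{KL}\le\frac n{2H}\cdot\frac{\Delta^2}{1-t_0^2}\le\frac{\log(1/\delta)}{16}.$$
By (F4), under one of the laws the estimator errs by at least $\kappa^2\tau\Delta/64$ with probability at least $\delta^{1/16}/4>\delta$. This error is $\gtrsim\tau\sqrt{R\log(1/\delta)/n}$.

### C.2. A Family with Many Unobserved Labels

We place random labels on more points than the sample can visit, a classical device in learning theory (Devroye et al., 1996). Write $N=n/L^d$ and $r=r_d(N)$. The function $r_d$ is decreasing, and for $K\ge1$,
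$$K^{-1/2}r\le r_d(KN)\le r_d(K)\,r. \tag{8}$$

**Construction.** Set $\eta=10^{-4}$. By continuity there is a cube $A\subset[0,1]^d$ of side $s$, at distance at least $s$ from $b$, on which $\|u-\mathbf e\|\le\eta$. Let $K\ge2$ be a constant chosen below. The constants in (10) and (11) do not depend on it. Put
$$\ell=\lceil L\rceil,\qquad q=\lceil KN\rceil,\qquad m=\ell^dq\ge Kn.$$
Divide $A$ into $\ell^d$ equal cells. In the concentric cube of side $s/(2\ell)$ inside each cell, place a scaled copy of the $q$ points of Lemma A.2(ii). Call the resulting points $x_1,\dots,x_m$.

For $\theta\in\{\pm1\}^m$, define $P_\theta$ as follows. Each $x_j$ has probability $1/(2m)$ and label $Y=\theta_j$. The point $b$ has probability $1/2$, and $\mathbb E[Y|X=b]=-\tau$. The marginal of $X$ does not depend on $\theta$. We draw $\theta$ uniformly.

Let $\mathcal B'\subset2\mathcal A_L$ be the set of all $2L$-Lipschitz weights of mean one. For $\beta\in\mathcal B'$, write $\beta_j=\beta(x_j)$ and $u_j=u(x_j)$, and define
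$$p_\beta=\frac1{2m}\sum_j\beta_j,\qquad\mu_\beta=\frac1{2m}\sum_j\beta_ju_j,\qquad V_\beta=\frac1{2m}\sum_j\theta_j\beta_j(u_j-\mu_\beta).$$
Then $0\le p_\beta\le1$ and $\|\mu_\beta-p_\beta\mathbf e\|\le\eta p_\beta$. Since $u(b)=0$,
$$\Gamma_\beta=\tau(1-p_\beta)\mu_\beta+V_\beta. \tag{9}$$

**The observed part is small.** Let $I_k$ be the set of indices $j$ visited by a sample of size $k\ge L^d$. Let $V^{I_k}_\beta$ be the sum defining $V_\beta$ restricted to these indices.

Given the $X_i$, the process $\sum_{j\in I_k}\theta_j\beta_ju_j$ has the law of $\sum_{i\le k}\sigma_i\beta(X_i)v_i$. Here $v_i=u(X_i)$ if $X_i$ is a first visit to some $x_j$, and $v_i=0$ otherwise. The scalar sum $\sum_{j\in I_k}\theta_j\beta_j$ has the same form. Since $\|u_j\|,\|\mu_\beta\|\le2$, Lemma A.1 and Proposition 3.2 give
$$\mathbb E\sup_{\mathcal B'}\|V_\beta^{I_k}\|\lesssim(k/m)\,r_d(k/L^d).$$
For $k=m$, each index is visited with the same probability, which exceeds $1/3$. Conditional Jensen's inequality therefore gives $\mathbb E\sup\|V_\beta\|\le3\,\mathbb E\sup\|V_\beta^{I_m}\|$. Writing $I=I_n$ and using (8), we obtain
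$$\mathbb E\sup_{\mathcal B'}\|V_\beta^I\|\lesssim r/K,\qquad\mathbb E\sup_{\mathcal B'}\|V_\beta\|\lesssim r_d(K)\,r. \tag{10}$$

**Some weight correlates with the labels.** Let $\mathcal B_0=\{\beta\in\mathcal B_{L,2}:|\beta-1|\le1/8\}\subset\mathcal B_{L,R}$. Define
$$t_\beta=\frac1{2m}\sum_j\theta_j\beta_j,\qquad S=\max_{\mathcal B_0}|t_\beta|,\qquad M=\mathbb ES.$$
Choose any $g_Q\in\mathcal G$ for each cell $Q$. At the copy of $z_i$ in $Q$, put $h=(s/8)g_Q(z_i)$. Also put $h(b)=-\frac1m\sum_jh(x_j)$, so that $h$ has mean zero.

The slopes of $h$ are at most $\ell/4$ within a cell, $\ell/2$ between cells, and $1/4$ toward $b$. All of these are at most $L$. After Lipschitz extension and clipping, $1+h$ belongs to $\mathcal B_0$. Optimizing each $g_Q$ separately gives
$$M\gtrsim r_d(q)\gtrsim r/\sqrt K. \tag{11}$$

Finally, write
$$V_\beta=t_\beta(\mathbf e-\mu_\beta)+E_\beta,\qquad E_\beta=\frac1{2m}\sum_j\theta_j\beta_j(u_j-\mathbf e). \tag{12}$$
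Lemma A.1 gives $\mathbb E\sup_{\mathcal B_0}\|E_\beta\|\le3\eta M$.

**A good event.** By (10) and (11), we can fix $K$ so large that $\mathbb E\sup_{\mathcal B'}\|V^I_\beta\|\le\eta\min(M,r)$ and $\mathbb E\sup_{\mathcal B'}\|V_\beta\|\le\eta r$. Let $\mathcal E$ be the event that
$$S\ge\frac M2,\qquad\sup_{\mathcal B_0}\|E_\beta\|+\sup_{\mathcal B'}\|V_\beta^I\|\le\frac M{100},\qquad\sup_{\mathcal B'}\|V_\beta\|+\sup_{\mathcal B'}\|V_\beta^I\|\le\frac r{100}.$$
By (F2) and Markov's inequality, $\Pr(\mathcal E)\ge\frac18-400\eta-200\eta>\frac1{16}$.

### C.3. Completion of the Proof of Theorem 3.5

Obtain $\theta'$ from $\theta$ by reversing all signs outside $I$. The pairs $(\theta,\text{sample})$ and $(\theta',\text{sample})$ have the same law. Passing to $\theta'$ replaces $V_\beta$ by $2V_\beta^I-V_\beta$.

Work on $\mathcal E$, and recall that $r\le\tau$. By (9), both $P_\theta$ and $P_{\theta'}$ satisfy
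$$\rho^*\le2\big((1+\eta)\tau/4+r/50\big)\le\tau,$$
so both belong to $\mathcal P_\tau$.

Let $\beta\in\mathcal B_0$ attain $S$, and write $p=p_\beta\in[7/16,9/16]$. The values of $\Gamma_\beta$ under $\theta$ and $\theta'$ are $W_1+W_2$ and $W_1-W_2$, where
$$W_1=\tau(1-p)\mu_\beta+V_\beta^I,\qquad W_2=V_\beta-V_\beta^I.$$
By (12) and the definition of $\mathcal E$,
$$\|W_1/\tau-p(1-p)\mathbf e\|\le0.02,\qquad\|W_2/t_\beta-(1-p)\mathbf e\|\le0.03.$$
Since $p(1-p)^2>0.107$, it follows that $|\langle W_1,W_2\rangle|\ge0.08\,\tau S$. The two values of $\mathrm{HSIC}^\beta$ thus differ by
$$4\kappa^2|\langle W_1,W_2\rangle|\ge\kappa^2\tau M/7.$$

Call a sign vector *bad* for the sample if its law lies in $\mathcal P_\tau$ and the uniform error of $\widehat H$ for that law is at least $\kappa^2\tau M/14$. On $\mathcal E$, at least one of $\theta,\theta'$ is bad. The two are bad with equal probability, so this probability exceeds $1/32$.

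Hence some fixed $P_\theta\in\mathcal P_\tau$ produces such an error with probability greater than $1/32\ge\delta$. By (11), the error is $\gtrsim\tau r$. ∎

### C.4. Proof of Theorem 3.6(ii)

Use the family of §C.2 with $\tau=0$, so that $\Gamma_\beta=V_\beta$. The estimates in that section do not involve $\tau$. On $\mathcal E$, (12) gives
$$\rho^*/\kappa\ge(7/16-\eta)M/2-M/100\ge M/5.$$

We claim that $\max_j\beta_j\lesssim L^{d-1/2}$ for all $\beta\in\mathcal B'$. For $d\ge2$ this follows from $\beta\le4L$. For $d=1$, suppose $\beta_j=w\le4L$. The cells have length at most $1/L$, so $\beta\ge w/2$ on at least $\lfloor w/4\rfloor$ cells. Each cell has probability $1/(2\ell)$, and $P\beta=1$ forces $w\lfloor w/4\rfloor\le4\ell$. This proves the claim.

Given the sample and any randomness used by the rule, the signs outside $I$ are independent and uniform. Since $\sum_j\check\beta_j\le2m$ and $M\gtrsim q^{-1/2}$,
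$$\mathbb E\|V_{\check\beta}-V_{\check\beta}^I\|^2\lesssim\frac1{m^2}\,\mathbb E\sum_j\check\beta_j^2\lesssim\frac{L^{d-1/2}}m\lesssim\frac{M^2}{\sqrt L}.$$
For $L\ge L_0$ with $L_0$ large, this norm exceeds $M/20$ with probability at most $1/32$. Therefore, with probability greater than $1/32$,
$$\rho^*-\rho_{\check\beta}\ge\kappa M\big(\tfrac15-\tfrac1{100}-\tfrac1{20}\big)\gtrsim r.$$
The same then holds for some fixed $\theta$. ∎

## D. Details about the Conditional Statistic

We prove Theorem 3.7 by bounding the sampling error and the ridge bias.

**Sampling error.** Apply Appendix B with both feature maps replaced by $(\xi,\phi,\zeta)/\sqrt3$. The proofs of (3), (4) and (7) use only that the feature maps have norm at most one. With probability at least $1-\delta$, for all $\beta\in\mathcal B_{L,R}$, each covariance block under $Q=\beta P$ is then within $\Delta\lesssim\varepsilon$ of the same block under $Q'=\beta P_n/P_n\beta$. Primes refer to $Q'$.

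The coefficient $A$ minimizes $\mathrm{Var}_Q(\xi-A\zeta)+\lambda\|A\|^2$, where $\mathrm{Var}$ is the total variance. Comparing with the zero operator gives $\|A\|\le\lambda^{-1/2}$. The same bound holds for $B,A',B'$. Direct expansion gives
$$\Omega_\lambda(Q)=\Sigma_{\xi\phi}-A\Sigma_{\zeta\phi}-\lambda AB^*,$$
$$(A-A')(\Sigma_{\zeta\zeta}+\lambda)=(\Sigma_{\xi\zeta}-\Sigma'_{\xi\zeta})+A'(\Sigma'_{\zeta\zeta}-\Sigma_{\zeta\zeta}).$$
The last operator has norm at most $2\Delta\lambda^{-1/2}$. Thus $\|A-A'\|\le2\Delta\lambda^{-3/2}$, and likewise for $B-B'$. Also,
$$A\Sigma_{\zeta\phi}-A'\Sigma'_{\zeta\phi}=(A-A')(\Sigma_{\zeta\zeta}+\lambda)B^*+A'(\Sigma_{\zeta\phi}-\Sigma'_{\zeta\phi}).$$
Adding the contributions of the three terms of $\Omega_\lambda$,
$$\|\Omega_\lambda(Q)-\Omega_\lambda(Q')\|\le\Delta+3\Delta/\lambda+4\Delta/\lambda\le8\Delta/\lambda.$$

**Bias.** Define
$$a^\xi_\lambda(\beta)=\inf_{A,v}\big\{P(\beta\|\xi-A\zeta-v\|^2)+\lambda\|A\|^2\big\}-\inf_gP(\beta\|\xi-g(Z)\|^2),$$
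where $g$ ranges over measurable maps into the unit ball. Define $a_\lambda^\phi$ similarly. Residuals from conditional means are uncorrelated with functions of $Z$, so
$$\|\Omega_\lambda(Q)-\Omega_0(Q)\|=\big\|\mathrm{Cov}_Q(\mathbb E_Q[\xi|Z]-A\zeta,\ \mathbb E_Q[\phi|Z]-B\zeta)\big\|\le\sqrt{a_\lambda^\xi(\beta)\,a_\lambda^\phi(\beta)}.$$

By the density assumption, maps $A\zeta+v$ with $A$ of finite rank are dense in the Hilbert-valued space $L^2(P_Z)$. Since $\beta\le R$, it follows that $a_\lambda^\xi(\beta)\downarrow0$ as $\lambda\downarrow0$, for each $\beta$.

The first infimum is upper semicontinuous in $\beta$ for the supremum norm, and the second is 4-Lipschitz. For $t>0$, the sets $\{\beta:a_\lambda^\xi(\beta)<t\}$ are therefore open. They increase as $\lambda\downarrow0$ and cover $\mathcal B_{L,R}$, which is compact by the Arzelà-Ascoli theorem. One of them must equal $\mathcal B_{L,R}$, so the convergence is uniform. The same holds for $a_\lambda^\phi$. Taking $\omega(\lambda)=\sup_\beta(a_\lambda^\xi a_\lambda^\phi)^{1/2}$ completes the proof. ∎

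## E. Details about the Test

We prove Corollary 4.1. Under independence, the fresh $Y$ values are exchangeable given the training sample and the fresh $X$ values. This gives level $\alpha$.

For power, condition on a training sample satisfying Theorem 3.6(i). The singleton class $\{\tilde\beta\}$ has Rademacher complexity at most $\sqrt{2R/n}$. Apply (3), (4) and (7) to it on the fresh sample. With conditional probability at least $1-\delta$, the rescaled weights satisfy $w_i\le4R$, and
$$\sqrt T\ge\rho^*-O(\varepsilon)\ge\rho^*/2.$$

Put $\hat\mu=\frac1n\sum_iw_i\psi(X_i)$ and $u_i=w_i(\psi(X_i)-\hat\mu)$. Let $v_i=\phi(Y_i)-\frac1n\sum_j\phi(Y_j)$. Both families sum to zero, with $\sum\|u_i\|^2\le4Rn$ and $\sum\|v_i\|^2\le n$.

The statistic for a permutation $\pi$ is $T_\pi=\|\frac1n\sum_iu_i\otimes v_{\pi(i)}\|^2$. Expanding the square gives
$$\mathbb E_\pi T_\pi=\frac{\sum_i\|u_i\|^2\sum_j\|v_j\|^2}{n^2(n-1)}\le\frac{4R}{n-1}.$$

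Since $B\ge2/\alpha$, the test can fail to reject only if more than a fraction $\alpha/2$ of the $T_k$ are at least $T$. Two applications of Markov's inequality bound this probability by $8R/(\alpha(n-1)T)$, which is at most $\delta$ for large $K$. Adding the three failure probabilities proves the corollary. ∎
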